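# A ONE-VARIABLE CONVERGENCE PROOF FOR BILEVEL OPTIMIZATION WITH CONVEX LOWER-LEVEL PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shen, Paternain, Liu, Kompella and Chen proved an $\mathcal{O}(1/K)$ bound on the squared projected gradient of a convex-concave procedure for bilevel optimization. Their proof and its closest relatives combine the descent lemma with an optimality inequality for the subproblem. In this note, we obtain the same bound, with the same assumptions and constant, by checking that one function of one variable is non-increasing. The proof invokes no auxiliary lemma and works unchanged in any norm. An example shows that the constant cannot be improved.

***Index Terms*—** Bilevel optimization, convex-concave procedure, sufficient decrease, elementary proof

## 1. INTRODUCTION

This note concerns the bilevel problem

$$\min_{x\in C,\;y\in\mathbb{R}^{d_y}} f(x,y)\qquad\text{s.t.}\quad y\in\arg\min_{y'\in U(x)} g(x,y') \tag{1}$$

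with $U(x):=\{y: u(x,y)\le 0\}$. The set $C\subseteq\mathbb{R}^{d_x}$ is closed and convex, $g$ and $u$ are jointly convex, and $f$ is smooth but may be non-convex.

Without strong convexity of $g$, the lower level may have many solutions, so there may be no solution map to differentiate. The method CCCP-BO of Shen et al. [1] works with the lower-level value function instead. Their main result [1, Theorem 4.3] is a finite-time rate for this method. Our aim is to prove that rate as directly as possible.

### 1.1. Related works

The relaxed value-function formulation used in [1] follows [2], and the linearization of concave terms in constraints appears in [3].

**Projected gradient analysis.** For a fixed convex set, the rate is in [4, Lemma 1 and Theorem 1]. That proof adds the first-order optimality condition of the subproblem to the *descent lemma*, which is the quadratic upper bound for a function with Lipschitz gradient. The proof in [1] carries this over to moving sets.

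**Sequential convex programming.** The closest earlier work, and the shortest earlier route we know, is due to Lu [5, Lemma 3.3 and proof of Theorem 3.6]. It allows difference-of-convex (DC) constraints. After checking feasibility, it obtains the per-step decrease from two quoted facts: the descent lemma, and the quadratic growth of a strongly convex function around its constrained minimizer. Our feasibility step is the one in [1, 5].

**DC analysis.** Yurtsever and Sra [6, Corollary 4.4] bound a gap function of the constrained convex-concave procedure through a Frank-Wolfe reformulation. A further estimate is needed to pass from that gap to the step length. Gratton and Toint [7] give a simple complexity proof for the unconstrained DC algorithm. Subtracting a quadratic from a smooth function, as we do below, is a standard DC device; see, e.g., [6, Appendix B].

### 1.2. Our contribution

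**C1) A proof by one monotone function.** We subtract from $f$ a quadratic centered at the *new* iterate. The difference is non-increasing along the step, and comparing its two end values is already the required decrease. No upper bound for $f$ or growth bound for the subproblem has to be established first.

**C2) Sharpness of the constant.** For every $K$, we give instances on which this function is constant along every step. They show that the factor $2$ in the bound of [1] is optimal.

## 2. PRELIMINARY

Write $z=(x,y)$, and let $\|\cdot\|$ be the Euclidean norm. Define

$$\mathcal{Z}:=\{(x,y): x\in C,\ u(x,y)\le 0\},\qquad v(x):=\min_{y\in U(x)}g(x,y).$$

For $x\in C$, the notation $\xi\in\partial v(x)$ means that

$$v(x')\ge v(x)+\langle \xi,\,x'-x\rangle\quad\text{for all }x'\in C. \tag{2}$$

We need no property of $v$ beyond this definition.

## 3. THE CONVEX-CONCAVE PROCEDURE

This section recalls the problem and the method of [1].

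### 3.1. Value function reformulation

A point $z\in\mathcal{Z}$ is feasible for (1) exactly when $g(z)\le v(x)$. Allowing a lower-level error $\epsilon>0$ gives

$$\min_{z\in\mathcal{Z}} f(z)\qquad\text{s.t.}\quad g(z)\le v(x)+\epsilon. \tag{3}$$

### 3.2. The algorithm

At $z_k=(x_k,y_k)$, the method takes $\xi_k\in\partial v(x_k)$ and replaces $v$ in (3) by the affine function $\ell_k(x):=v(x_k)+\langle\xi_k,\,x-x_k\rangle$. The feasible set becomes

$$D_k:=\{z\in\mathcal{Z}: g(z)\le \ell_k(x)+\epsilon\},$$

and the next iterate is

$$z_{k+1}=\arg\min_{z\in D_k}\ \langle\nabla f(z_k),\,z-z_k\rangle+\frac{\rho}{2}\|z-z_k\|^2. \tag{4}$$

> **Algorithm 1** CCCP-BO [1]
>
> 1. Choose $\rho>0$, an integer $K\ge1$, and a point $z_1$ feasible for (3).
> 2. For $k=1,\dots,K$, take $\xi_k\in\partial v(x_k)$ and compute $z_{k+1}$ from (4).

As in [1], running the algorithm presupposes that $v(x_k)$ is finite and that $\xi_k$ is available. In [1], $\xi_k$ is computed from a lower-level solution and its KKT multiplier, using [2]. The proof below allows any $\xi_k$ satisfying (2).

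## 4. CONVERGENCE ANALYSIS ALONG A SINGLE SEGMENT

We keep both assumptions of [1].

**Assumption 1.** *The set $C$ is closed and convex. On $\mathbb{R}^{d_x}\times\mathbb{R}^{d_y}$, $f$ is differentiable and $g,u$ are continuous and convex. For each $x\in C$, $U(x)\neq\emptyset$.*

**Assumption 2.** *The gradient $\nabla f$ is $L$-Lipschitz, and $f\ge C_f$ for a constant $C_f$.*

The set $D_k$ is cut out of $C\times\mathbb{R}^{d_y}$ by two continuous convex inequalities, so it is closed and convex. The objective of (4) is continuous and coercive, so (4) has a solution whenever $D_k\ne\emptyset$. Progress is measured by the projected gradient

$$g_k:=\rho(z_k-z_{k+1}).$$

**Theorem 4.1** ([1, Theorem 4.3])**.** *Let Assumptions 1 and 2 hold and let $\rho\ge L$. Then $K$ steps of Algorithm 1 give*

$$\min_{1\le k\le K}\|g_k\|^2\le\frac{2\rho\,(f(z_1)-C_f)}{K}. \tag{5}$$

*Proof.* We have $z_k\in D_k$. For $k=1$ this is the initialization. For $k>1$ it follows from $z_k\in D_{k-1}$, since $\ell_{k-1}(x_k)\le v(x_k)=\ell_k(x_k)$ by (2).

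Thus $z_{k+1}$ exists, and with $d:=z_{k+1}-z_k$ the convex set $D_k$ contains $z_k+td$ for all $t\in[0,1]$. On this segment the objective of (4) equals $t\langle\nabla f(z_k),d\rangle+\frac{\rho}{2}t^2\|d\|^2$. It is least at the right endpoint $t=1$, so its slope there is non-positive:

$$\langle\nabla f(z_k),d\rangle+\rho\|d\|^2\le0. \tag{6}$$

Let $\varphi(t):=f(z_k+td)-\frac{\rho}{2}(1-t)^2\|d\|^2$ for $t\in[0,1]$. Since $\|\nabla f(z_k+td)-\nabla f(z_k)\|\le\rho t\|d\|$,

$$\varphi'(t)=\langle\nabla f(z_k+td),d\rangle+\rho(1-t)\|d\|^2\le\langle\nabla f(z_k),d\rangle+\rho\|d\|^2\le 0. \tag{7}$$

Hence $\varphi(1)\le\varphi(0)$, which reads $f(z_{k+1})\le f(z_k)-\|g_k\|^2/(2\rho)$. Summing over $k=1,\dots,K$ and using $f(z_{K+1})\ge C_f$ gives (5). □

The choice of $\varphi$ is explained by (7). After a fraction $t$ of the step, the slope of $f$ has risen by at most $\rho t\|d\|^2$, while the quadratic contributes $\rho(1-t)\|d\|^2$. Their sum does not depend on $t$, and it is exactly the margin that (6) provides.

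**Remark 4.2** (Comparison with earlier proofs)**.** Inequality (6) is the classical optimality condition in a single direction, and (7) uses the same Lipschitz estimate that underlies the descent lemma. The simplification lies in applying that estimate to $\varphi$, whose end values give the conclusion. Written out in full, the proofs in [1, 4, 5] first establish the descent lemma. They then combine it with a variational or quadratic growth inequality, and the resulting coefficient $\rho-L/2$ must be bounded to reach (5). Here (6) and (7) replace all of these stages. The earlier proofs are already short, so the saving is modest, and it is smaller for a reader who takes their quoted inequalities for granted.

**Remark 4.3** (Less structure is used)**.** The only property of the proximal term used in (6) is $\|td\|^2=t^2\|d\|^2$. The proof therefore holds word for word for any norm in (4) and (5), and any choice of minimizer, provided gradient differences are measured in the dual norm. This includes the $\ell_1$ and $\ell_\infty$ norms. For these norms the objective of (4) is neither differentiable, as used in [1, 4], nor strongly convex, as used in [5].

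## 5. A WORST-CASE EXAMPLE

For unconstrained gradient descent with step $1/L$, the factor $2/K$ in (5) can be lowered to $4/(3K-1)$ [8, Theorem 2]. The following example, which is not needed for the proof above, rules out such an improvement for CCCP-BO.

**Proposition 5.1.** *For every $K\ge1$ and $\epsilon,\delta>0$, there is an instance satisfying Assumptions 1 and 2, and a run of Algorithm 1 with $\rho=L=1$, for which the left side of (5) is $1$ and the right side is $1+\delta^2/K$.*

*Proof.* Take $C=\mathbb{R}^K$ with standard basis $e_1,\dots,e_K$, and $y\in\mathbb{R}$. With $h(x):=\sum_{i=1}^K\max\{\langle e_i,x\rangle-1,\,0\}$, set

$$f(z)=\tfrac12\|z\|^2,\qquad g(z)=-\delta y,\qquad u(z)=h(x)+\delta y-\delta^2-\epsilon.$$

Both assumptions hold with $L=1$ and $C_f=0$, and $v(x)=h(x)-\delta^2-\epsilon$. We claim that

$$x_k=\sum_{i=k}^K e_i,\qquad y_k=\delta,\qquad \xi_k=x_{k+1}$$

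is a run of the algorithm, where $x_{K+1}=0$.

Since $h(x_k)=0$, we have $u(z_k)=-\epsilon$ and $g(z_k)=v(x_k)+\epsilon$. So every $z_k$ is feasible for (3). Also $\xi_k\in\partial v(x_k)$, because

$$\langle\xi_k,\,x-x_k\rangle=\sum_{i>k}(\langle e_i,x\rangle-1)\le h(x)=v(x)-v(x_k).$$

This subgradient is allowed by the KKT rule of [1] with multiplier $1$, as $(\xi_k,0)=(0,-\delta)+(\xi_k,\delta)$.

The constraint $g(z)\le\ell_k(x)+\epsilon$ simplifies to $\langle z_{k+1},z\rangle\ge\|z_{k+1}\|^2$. Hence $z_{k+1}\in D_k$, and by the Cauchy-Schwarz inequality it is the point of least norm in $D_k$. The objective of (4) equals $\frac12\|z\|^2-\frac12\|z_k\|^2$, so $z_{k+1}$ solves (4), as claimed.

Finally, $g_k=(e_k,0)$ has norm $1$ for each $k$, while $2f(z_1)=K+\delta^2$. □

In this example $\varphi(t)=\frac12(K-k+\delta^2)$ throughout step $k$, so (6) and (7) are equalities. Letting $\delta\to0$ shows that, for each $K$, Theorem 4.1 fails if $2$ is replaced by a smaller constant.

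## 6. CONCLUSIONS

The rate of CCCP-BO follows from one observation: the function $f(z)-\frac{\rho}{2}\|z-z_{k+1}\|^2$ does not increase as $z$ moves along the segment from $z_k$ to $z_{k+1}$. This proves the theorem of [1] at full strength by one-variable calculus, and the resulting constant is optimal. Our example uses a nonsmooth value function and a dimension that grows with $K$. We have not determined whether a smaller constant is possible in fixed dimension.
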